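\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\begin{center}
{\LARGE\bfseries A Short Proof of the Oracle Inequality for\\[.3ex] Policy Learning with Nonlinear Welfare\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper gives a short proof of the main result of Ai, Wu and Zhang (2026). They show that an entropy-calibrated estimator of nonlinear welfare, built from neural networks, concentrates uniformly over a policy class at the rate $\sqrt{\VC/N}$, and that the cross-validated policy therefore obeys an oracle inequality. We keep their estimator, assumptions, rate and exponential tails. Once the calibration weight is treated as part of the inverse propensity score, the estimator is exactly a doubly robust average. One elementary offset inequality then controls both the networks and the remainder, and one deterministic lemma converts moment errors into welfare errors. The proof needs no Talagrand inequality, peeling, localized maximal inequality or linearization of the weights.
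\end{abstract}
\noindent\textbf{Keywords:} Policy Learning; Oracle Inequality; Calibration; Double Robustness; Offset Inequality

\section{Introduction}

Policy learning asks how data should be used to decide who is treated. An individual has characteristics $X\in\mathcal X\subset\R^d$ and potential outcomes $Y^*(0),Y^*(1)$, and a policy $\pi:\mathcal X\to\{0,1\}$ produces the outcome $Y^*(\pi(X))$. A planner concerned with inequality or tail risk evaluates this outcome relative to quantities $\beta^*(\pi)$, such as means or quantiles, that move with the policy. This leads to the criterion
\[
W(\pi)=\E\bigl[U\bigl(Y^*(\pi(X)),X,\beta^*(\pi)\bigr)\bigr].
\]
Let $\pi^*$ maximize $W$ over a space $\Pi_\infty$, possibly of infinite Vapnik--Chervonenkis (VC) dimension.

Ai, Wu and Zhang (2026), henceforth AWZ, estimate $W$ from observational data by calibrated inverse propensity weighting. They learn a policy $\hat\pi_{\ell,I}$ in each sieve class $\Pi_\ell$ from a training sample $I$, and select one of these, $\hat\pi$, by cross-validation. With $N$ observations, they prove
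\begin{equation}\label{eq:oracle}
\begin{aligned}
&\E[W(\pi^*)-W(\hat\pi)]\\
&\quad\le\inf_{\ell\ge1}\Bigl\{\underbrace{W(\pi^*)-\max_{\Pi_\ell}W}_{\text{approximation error}}+\underbrace{\max_{\Pi_\ell}W-\E W(\hat\pi_{\ell,I})}_{\text{estimation error}}+\frac{\log\ell}{\sqrt N}\Bigr\}+\sqrt{\frac CN}.
\end{aligned}
\end{equation}
The result has two parts. Their Theorem 2.1 deduces \eqref{eq:oracle} from concentration of the welfare estimator. Their Theorem 5.1 proves that concentration, uniformly over VC classes, and contains nearly all of the difficulty. We prove both, and keep their numbering.

AWZ reach Theorem 5.1 through seven convergence lemmas. The propensity and regression networks each require Talagrand's inequality and a peeling argument. The weights are then expanded around one, and the resulting terms are bounded over separate, partly localized, function classes. Three changes remove most of this work.

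First, we do not expand the weights. The calibration constraint says that the estimator \emph{equals} a doubly robust average in which the inverse propensity score has been exponentially tilted. This leaves a single remainder, whose mean is a product of two errors.

Second, we work at one scale. To estimate welfare within $r$, every nuisance quantity is needed only within $\sqrt r$. The inequality $|(P_m-P)g|\le\theta Pg^2+Cr$, where $P_m$ is the empirical measure, gives this accuracy for the networks and also bounds the remainder. It follows from symmetrization and one finite net.

Third, the initial estimator, the final estimator and a change of policy all perturb the measure that defines $\beta^*(\pi)$. One convexity lemma covers the three cases.

\textit{Related Literature.} Regret bounds for linear welfare are given by Kitagawa and Tetenov (2018) and Athey and Wager (2021), and with sieve selection by Mbakop and Tabord-Meehan (2021). Leung et al.\ (2026) study sieve selection for a distributionally robust criterion, with a bound that retains the propensity error. We know of no proof of the theorem of AWZ other than their own.

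The ingredients used here have precedents. The link between calibration and regression or doubly robust estimation is classical; see Deville and S\"arndal (1992), Chan and Yam (2014) and Zhao and Percival (2017). Lemma \ref{lem:offset} is an instance of the offset symmetrization of Liang, Rakhlin and Sridharan (2015). Chernozhukov et al.\ (2020) use localization to debias without sample splitting, and Kallus, Mao and Uehara (2024) fit regressions at a preliminary parameter estimate. Lemma \ref{lem:stable} rests on the convexity argument of Hjort and Pollard (1993), which AWZ also use. From AWZ we retain the comparison with a doubly robust score, the dual treatment of the weights, and the choice of cited facts about networks. The proof of Theorem \ref{thm:oracle} is their holdout argument, condensed into one exponential moment. Our contribution is the shorter route to Theorem \ref{thm:main}.

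Section \ref{sec:cv} describes the selection rule, Section \ref{sec:model} the model and Section \ref{sec:est} the estimator. Section \ref{sec:prop} states the concentration theorem, and Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\section{The Learning Procedure}\label{sec:cv}

The observations $Z_i=(Y_i,X_i,T_i)$, $i\le N$, are i.i.d. An estimator $\hat W_I$ of $W$ is computed from the observations indexed by $I$. Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on the dimensions, the number of folds and the constants in the assumptions.

\begin{assumption}\label{as:point}
There are constants $C_1,\dots,C_4>0$ such that, for all $\pi\in\Pi_\infty$, $\delta>0$ and $|I|>C_4$,
\[
\Pr\bigl(|\hat W_I(\pi)-W(\pi)|\ge\delta+C_1|I|^{-1/2}\bigr)\le C_2\exp(-C_3|I|\delta^2).
\]
\end{assumption}

Let $\Pi_1,\Pi_2,\dots\subset\Pi_\infty$ have finite VC dimension, and let $\hat\pi_{\ell,I}$ maximize $\hat W_I$ over $\Pi_\ell$. Fix $K\ge2$ and split the sample into equal folds $I_1,\dots,I_K$, with complements $I_{-k}$. The selected policy is $\hat\pi=\hat\pi_{\hat\ell,I_{-\hat k}}$, where
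\[
\hat\ell\in\arg\max_{\ell\ge1}\Bigl\{\frac1K\sum_{k=1}^K\hat W_{I_k}(\hat\pi_{\ell,I_{-k}})-\frac{\log\ell}{\sqrt N}\Bigr\},\qquad
\hat k\in\arg\max_{k\le K}\hat W_{I_k}(\hat\pi_{\hat\ell,I_{-k}}).
\]

\begin{thm}[AWZ, Theorem 2.1 and Corollary 2.1]\label{thm:oracle}
Let Assumption \ref{as:point} hold and $N>KC_4$. Then \eqref{eq:oracle} holds with $I=I_{-k}$ for any $k$. Moreover, for each $\delta>0$, with probability at least $1-C\exp(-c\delta)$,
\[
W(\pi^*)-W(\hat\pi)\le\inf_{\ell\ge1}\Bigl\{W(\pi^*)-\frac1K\sum_{k=1}^KW(\hat\pi_{\ell,I_{-k}})+\frac{2\log\ell}{\sqrt N}\Bigr\}+\sqrt{\frac{\delta}{N}}.
\]
\end{thm}

\section{Model}\label{sec:model}

The treatment is $T\in\{0,1\}$, the observed outcome is $Y=Y^*(T)$, and the propensity score is $e^*(X)=\E[T\mid X]$. For known convex losses $\cL_1,\dots,\cL_p$, the $j$th coordinate of $\beta^*(\pi)\in\R^p$ minimizes $b\mapsto\E\cL_j(Y^*(\pi(X))-b)$.

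\begin{assumption}\label{as:unc}
$(Y^*(0),Y^*(1))\perp T\mid X$, and $\kappa<e^*(X)<1-\kappa$ almost surely for some $\kappa>0$.
\end{assumption}

For a candidate score $e$, put $e_1=e$, $e_0=1-e$ and
\[
\gamma_{\pi,e}=\frac{1\{T=\pi(X)\}}{e_T(X)},\qquad\gamma_\pi=\gamma_{\pi,e^*}.
\]
Write $Pf=\E f(Z)$. By Assumption \ref{as:unc}, $\beta_j^*(\pi)$ minimizes $Q_j(b;\pi)=P\gamma_\pi\cL_j(Y-b)$, and $W(\pi)=\Psi(\beta^*(\pi);\pi)$ with $\Psi(\beta;\pi)=P\gamma_\pi U(Y,X,\beta)$.

Let $\cL_j'$ be a non-decreasing function with primitive $\cL_j$. We collect the utility and the scores in one vector, with coordinates numbered $0,\dots,p$:
\[
R_\beta=\bigl(U(Y,X,\beta),\ \cL_1'(Y-\beta_1),\dots,\cL_p'(Y-\beta_p)\bigr)^\top.
\]
Its regressions are $\mu_t(x;\beta)=\E[R_\beta\mid X=x,T=t]$, and we set $\mu_{\pi,\beta}(x)=\mu_{\pi(x)}(x;\beta)$.

\section{Estimation of Welfare}\label{sec:est}

We now recall the estimator of AWZ. Let $m=|I|$ and $P_mf=m^{-1}\sum_{i\in I}f(Z_i)$. Let $\mathcal F_e$ and $\mathcal F_\mu$ be the classes of fully connected ReLU networks with widths and depths $(H_e,D_e)$ and $(H_\mu,D_\mu)$. The score $\hat e$ minimizes
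\begin{equation}\label{eq:losse}
P_m\sum_{t=0,1}\Bigl\{\frac{1\{T=t\}}{e_t(X)^2}-\frac2{e_t(X)}\Bigr\}
\end{equation}
over $e=\mathrm{logistic}\circ f$ with $f\in\mathcal F_e$ and $\|f\|_\infty\le M$. Coordinate $j$ of $\hat\mu_t(\cdot;\beta)$ minimizes
\begin{equation}\label{eq:lossmu}
P_m1\{T=t\}\{R_{\beta,j}-f(X)\}^2
\end{equation}
over $f\in\mathcal F_\mu$. With $\hat\gamma_\pi=\gamma_{\pi,\hat e}$, the initial estimate and the fitted regression are
\[
\tilde\beta(\pi)\in\arg\min_\beta\sum_{j=1}^pP_m\hat\gamma_\pi\cL_j(Y-\beta_j),\qquad
\hat\xi_\pi(x)=\hat\mu_{\pi(x)}(x;\tilde\beta(\pi)).
\]
The weights $\hat w=(\hat w_i)_{i\in I}$, which depend on $\pi$, solve
\begin{equation}\label{eq:cal}
\min_{w_i>0}\ \sum_{i\in I}(w_i\log w_i-w_i)\quad\text{subject to}\quad P_m\,w\hat\gamma_\pi\hat\xi_\pi=P_m\hat\xi_\pi.
\end{equation}
Finally,
\begin{equation}\label{eq:What}
\hat\beta(\pi)\in\arg\min_\beta\sum_{j=1}^pP_m\hat w\hat\gamma_\pi\cL_j(Y-\beta_j),\qquad
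\hat W_I(\pi)=P_m\hat w\hat\gamma_\pi U(Y,X,\hat\beta(\pi)).
\end{equation}
Every step uses the same observations.

\section{Properties of the Welfare Estimator}\label{sec:prop}

The following are Assumptions 5.1--5.6 of AWZ, with one constant $B\ge M$ standing for their various upper bounds. The constants $c_0,q,c_\xi$ are positive, and each condition holds for all $\pi\in\Pi_\infty$ and all $j,t$. We write $|\cdot|$ for the Euclidean norm, $\|f\|_2=(P|f|^2)^{1/2}$, and $\|f\|_{C^s}$ for the largest supremum norm of a partial derivative of order at most $s$. Let $\cB$ be the union over $\pi\in\Pi_\infty$ of the balls $\{\beta:|\beta-\beta^*(\pi)|\le c_0\}$.

\begin{assumption}\label{as:e}
$\mathcal X=[0,1]^d$, and $\|\log\{e^*/(1-e^*)\}\|_{C^{s_e}}\le M$ for an integer $s_e>d/2$.
\end{assumption}

\begin{assumption}\label{as:L}
$Q_j(\cdot;\pi)$ is twice differentiable, $Q_j''(\beta_j^*(\pi);\pi)\ge q$, and
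\[
|Q_j''(b;\pi)-Q_j''(\beta_j^*(\pi);\pi)|\le B|b-\beta_j^*(\pi)|\quad\text{when }|b-\beta_j^*(\pi)|\le c_0.
\]
Almost surely, $\sup_{\beta\in\cB}|\cL_j'(Y-\beta_j)|\le B$.
\end{assumption}

\begin{assumption}\label{as:U}
Almost surely, $\sup_{\beta\in\cB}|U(Y,X,\beta)|\le B$. For every finitely supported probability $Q$ and $0<\epsilon\le1$, the class $\{U(\cdot,\cdot,\beta):\beta\in\cB\}$ is covered by at most $(2/\epsilon)^B$ balls of radius $\epsilon$ in $L_2(Q)$. The function $\Psi(\cdot;\pi)$ is differentiable, with $|\nabla\Psi(\beta;\pi)|\le B$ when $|\beta-\beta^*(\pi)|\le c_0$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For an integer $s_\mu>d/2$ and all $\beta\in\cB$, the coordinates of $\mu_t(\cdot;\beta)$ have $C^{s_\mu}$ norm at most $B$.
\end{assumption}

\begin{assumption}\label{as:mu}
$\|\mu_t(\cdot;\beta)-\mu_t(\cdot;\beta')\|_2\le B|\beta-\beta'|$ for all $\beta,\beta'$. With $\xi_\pi=\mu_{\pi,\beta^*(\pi)}$, the eigenvalues of $P\xi_\pi\xi_\pi^\top$ are at least $c_\xi$.
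\end{assumption}

\begin{assumption}\label{as:net}
Almost surely, the coordinates of $\hat\mu_t(\cdot;\beta)$ are bounded by $B$ for all $\beta\in\cB$. For $(H,D,s)=(H_e,D_e,s_e)$ and $(H_\mu,D_\mu,s_\mu)$, as $m\to\infty$,
\[
HD\asymp m^{d/(4s+2d)}\log^2m,\qquad\min(H,D)\to\infty.
\]
\end{assumption}

\begin{thm}[AWZ, Theorem 5.1]\label{thm:main}
Let Assumptions \ref{as:unc} and \ref{as:e}--\ref{as:net} hold, and suppose, as AWZ do, that $\sup_\pi|\hat W_I(\pi)|\le B$ almost surely. There is an $m_0$ such that, for all $m\ge m_0$, $\Pi\subset\Pi_\infty$ and $\delta>0$,
\begin{equation}\label{eq:unif}
\Pr\Bigl(\sup_{\pi\in\Pi}|\hat W_I(\pi)-W(\pi)|\ge\delta+C\sqrt{\VC(\Pi)/m}\Bigr)\le5\exp(-cm\delta^2).
\end{equation}
Moreover, for all $\pi,\pi'\in\Pi_\infty$,
\begin{equation}\label{eq:lip}
|W(\pi)-W(\pi')|\le C\Pr\{\pi(X)\ne\pi'(X)\}.
\end{equation}
\end{thm}

Inequalities \eqref{eq:unif} and \eqref{eq:lip} are the conditions that AWZ call Assumptions 2.2 and 2.3. Taking $\Pi$ to be a singleton gives Assumption \ref{as:point}. These are the three conclusions of their theorem, and the regret bounds follow.

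\begin{cor}\label{cor:regret}
Under the conditions of Theorem \ref{thm:main}, both bounds of Theorem \ref{thm:oracle} hold for the estimator \eqref{eq:What} and all large $N$. In \eqref{eq:oracle}, the estimation error may be replaced by $C\sqrt{K/(K-1)}\sqrt{\VC(\Pi_\ell)/N}$.
\end{cor}

\section{Conclusion}\label{sec:conc}

The guarantees of AWZ follow from an exact identity, an offset inequality and convexity. The networks enter only through a uniform approximation error of order $m^{-1/4}$ and a pseudo-dimension of order $\sqrt m/\log m$. The proof therefore applies to any bounded learners that minimize \eqref{eq:losse} and \eqref{eq:lossmu} over classes with these two properties.

\appendix
\bigskip
\begin{center}{\LARGE\bfseries Appendix}\end{center}

Appendix \ref{app:dnn} records what is needed about the networks, Appendix \ref{app:lem} gives four general lemmas, and Appendices \ref{app:cv} and \ref{app:main} prove the theorems.

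\textit{Notation.} When $P$ acts on a fitted function, the sample is held fixed. For a weight $\omega\ge0$, the measure $\omega P_m$ is $f\mapsto P_m\omega f$, and likewise for $\omega P$. As in AWZ, suprema and selected optimizers are taken to be measurable. A function class has \emph{size} $v\ge1$ if it is uniformly bounded by $C$ and, for every probability $Q$ and $0<\epsilon\le1$, it contains an $\epsilon$-net in $L_2(Q)$ with at most $(2/\epsilon)^{Cv}$ elements.

\section{DNN estimators}\label{app:dnn}

We use two published facts about ReLU networks of width $H$ and depth $D$. Both hold once $H$ and $D$ exceed constants depending on $s$ and $d$.
\begin{itemize}
\item Each $f\in C^s([0,1]^d)$ is within $C\|f\|_{C^s}\{HD/(\log H\log D)\}^{-2s/d}$ of such a network in supremum norm (Lu et al., 2021, Corollary 1.2).
\item The class has pseudo-dimension at most $CH^2D^2\log(HD)$ (Bartlett et al., 2019, Theorem 7).
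\end{itemize}
Under Assumption \ref{as:net}, these quantities are $O(m^{-s/(2s+d)})$ and $O(m^{d/(2s+d)}\log^5m)$. As $s>d/2$, for large $m$ we have
\begin{equation}\label{eq:net}
\text{approximation error}\le Cm^{-1/4},\qquad\text{pseudo-dimension}\le v_m:=\sqrt m/\log m.
\end{equation}
If $\|f\|_\infty\le M$ and the error is $\epsilon$, multiplying the output layer by $M/(M+\epsilon)$ gives a network bounded by $M$, with error at most $2\epsilon$. The same holds with $B$ in place of $M$. Let $\cN$ be the set of networks in $\mathcal F_e\cup\mathcal F_\mu$ that are bounded by $B$.

An \emph{excess loss} is the integrand of \eqref{eq:losse} at an admissible $e$, or of \eqref{eq:lossmu} at $f\in\cN$ and $\beta\in\cB$, minus the same integrand at the true function. Both kinds have the form
\[
g=\sum_{t=0,1}\bigl[1\{T=t\}h_t(X)^2+2h_t(X)\varepsilon_t\bigr],\qquad\E[\varepsilon_t\mid X]=0,
\]
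with $h_t$ and $\varepsilon_t$ bounded. For \eqref{eq:losse}, take $h_t=1/e_t-1/e_t^*$ and $\varepsilon_t=1\{T=t\}/e_t^*-1$. For \eqref{eq:lossmu}, take $h_t=f-\mu_{t,j}$, $\varepsilon_t=1\{T=t\}(\mu_{t,j}-R_{\beta,j})$ and $h_{1-t}=\varepsilon_{1-t}=0$. Thus $Pg=\sum_tPe_t^*h_t^2$ and $|g|\le C|h|$. Consequently, for a constant $\theta>0$, every excess loss satisfies
\begin{equation}\label{eq:bern}
\kappa\|h\|_2^2\le Pg\le\|h\|_2^2,\qquad\theta Pg^2\le\tfrac12Pg.
\end{equation}

\section{Some useful lemmas}\label{app:lem}

The first two lemmas are standard.

\begin{lem}[Sizes]\label{lem:size}
\textup{(i)} A bounded class with pseudo-dimension at most $v$, where $v\ge1$, has size $v$.

\textup{(ii)} Take a fixed number of classes, of sizes $v_1,\dots,v_k$. Their union has size $\max_iv_i$. So does the class of functions $\phi(g_1,\dots,g_k)$, with one $g_i$ from each class, if $\phi$ is a fixed map that is Lipschitz on their ranges.

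\textup{(iii)} As $\beta$ ranges over $\cB$, the coordinates of $R_\beta$ and of $\mu_t(\cdot;\beta)$ form classes of size $1$.
\end{lem}

\begin{proof}
Part (i) is Theorem 2.6.7 of van der Vaart and Wellner (1996). For (ii), take unions and products of nets.

For (iii), clip the coordinates of $R_\beta$ at $\pm B$. This changes them only on one null set and does not increase distances. The subgraphs of $y\mapsto\cL_j'(y-b)$ are nested in $b$, so (i) covers $j\ge1$. Assumption \ref{as:U} covers $j=0$, and it extends to arbitrary $Q$ as follows. Finitely many functions that are more than $\epsilon$ apart in $L_2(Q)$ remain so under some empirical measure, by the law of large numbers. They therefore number at most $(4/\epsilon)^B$, and a maximal such family is an $\epsilon$-net.

Finally, use the version $\mu_t(x;\beta)=\int R_\beta(y,x)F_t(dy\mid x)$, where $F_t$ is the conditional law of $Y$ given $X$ and $T=t$. It agrees almost everywhere with the smooth version. By Jensen's inequality, a net for $R_\beta$ under $Q(dx)F_t(dy\mid x)$ gives a net for $\mu_t(\cdot;\beta)$ under $Q$. This device appears in Ghosal, Sen and van der Vaart (2000).
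\end{proof}

\begin{lem}[Uniform deviation]\label{lem:dudley}
If $\cG$ has size $v$ and $r>0$, then with probability at least $1-\exp(-mr^2)$, we have $|(P_m-P)g|\le C(\sqrt{v/m}+r)$ for all $g\in\cG$.
\end{lem}

\begin{proof}
By the entropy integral bound (van der Vaart and Wellner, 1996, Theorem 2.14.1), the expected supremum is at most $Cm^{-1/2}\int_0^1\sqrt{v\log(2/\epsilon)}\,d\epsilon\le C\sqrt{v/m}$. One observation changes the supremum by at most $C/m$, so the bounded differences inequality gives the tail.
\end{proof}

\begin{lem}[Offset inequality]\label{lem:offset}
Let $\cG$ have size $v$, and let $0<r\le1$ satisfy $v\log(2/r)\le2mr$. For each $\theta>0$, with probability at least $1-3\exp(-mr)$,
\[
|(P_m-P)g|\le\theta Pg^2+C_\theta r\quad\text{for all }g\in\cG.
\]
\end{lem}

\begin{proof}
Since $\theta$ is arbitrary, we may rescale so that $|g|\le1$. Put $a=\min(\theta/3,1/2)$ and $S=\sup_g\{(P_m-P)g-a(P_m+P)g^2\}$. Take an independent copy $(Z_i')$ of the sample and independent random signs $\sigma_i$. The differences $\Delta_i(g)=g(Z_i)-g(Z_i')$ satisfy $\Delta_i^2/2\le g(Z_i)^2+g(Z_i')^2$. Jensen's inequality and the symmetry between $Z_i$ and $Z_i'$ give
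\[
\E\exp(amS)\le\E\sup_g\exp\sum_{i\in I}\bigl\{a\sigma_i\Delta_i(g)-\tfrac12a^2\Delta_i(g)^2\bigr\}.
\]
Condition on the $2m$ points and take an $r$-net under their empirical measure. It has at most $\exp(Cmr)$ elements. Each summand is $1$-Lipschitz in $\Delta_i\in[-2,2]$, so passing to the net changes the sum by at most $2mr$. For fixed $g$, the exponential has mean at most one over the signs, because $\cosh x\le\exp(x^2/2)$. Hence $\E\exp(amS)\le\exp(Cmr)$. By Markov's inequality, $S\le u:=(C+1)r/a$ with probability at least $1-\exp(-mr)$.

Apply this to $\cG$, $-\cG$ and $\{g^2/2:g\in\cG\}$. For the last class we obtain
\[
\tfrac12(P_m-P)g^2\le\tfrac a4(P_m+P)g^4+u\le\tfrac18(P_m+P)g^2+u,
\]
so $(P_m+P)g^2\le3Pg^2+3u$. The first two classes then give $|(P_m-P)g|\le3aPg^2+3u$.
\end{proof}

\begin{lem}[Stability]\label{lem:stable}
Put $\Lambda=4\sqrt p/q$ and $\eta_0=\min\{c_0,q/(2B)\}/\Lambda$. Fix $\pi\in\Pi_\infty$ and $0<\eta\le\eta_0$. Let $\nu$ be a finite non-negative measure under which the losses are integrable, and suppose that
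\[
|\nu R_\beta-P\gamma_\pi R_\beta|\le\eta\quad\text{whenever }|\beta-\beta^*(\pi)|\le\Lambda\eta.
\]
Then $\sum_j\nu\cL_j(Y-\beta_j)$ attains its minimum, and every minimizer $\bar\beta$ satisfies
\[
|\bar\beta-\beta^*(\pi)|\le\Lambda\eta,\qquad|\nu U(Y,X,\bar\beta)-W(\pi)|\le(1+B\Lambda)\eta.
\]
\end{lem}

\begin{proof}
Suppress $\pi$ and let $\tau=4\eta/q$. The convex function $b\mapsto\nu\cL_j(Y-b)$ has the subgradient $-\nu\cL_j'(Y-b)$. For the same reason, $Q_j'(b)=-P\gamma\cL_j'(Y-b)$. Now $Q_j'(\beta_j^*)=0$, and $Q_j''\ge q/2$ within $\tau$ of $\beta_j^*$, so $\pm Q_j'(\beta_j^*\pm\tau)\ge2\eta$. The subgradient under $\nu$ is therefore positive at $\beta_j^*+\tau$ and negative at $\beta_j^*-\tau$. Minimizers exist and lie between these points, which gives the first bound. For the second,
\[
|\nu U(Y,X,\bar\beta)-\Psi(\bar\beta)|+|\Psi(\bar\beta)-\Psi(\beta^*)|\le\eta+B\Lambda\eta.\qedhere
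\]
\end{proof}

\section{Proof for Section \ref{sec:cv}}\label{app:cv}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $E_{k\ell}=\sqrt N(\hat W_{I_k}-W)(\hat\pi_{\ell,I_{-k}})$ and $S=\sup_{k,\ell}(|E_{k\ell}|-\log\ell)$. Conditioning on the observations in $I_{-k}$ and applying Assumption \ref{as:point} shows that $E_{k\ell}$ has sub-Gaussian tails, uniformly in $k,\ell,N$. Thus $\E|E_{k\ell}|\le C$ and, for $z\ge2$,
\[
\E\exp(zS)\le\sum_{k,\ell}\ell^{-z}\,\E\exp(z|E_{k\ell}|)\le C\exp(Cz^2).
\]
It follows that $\E S\le C$ and $\Pr(2S>\sqrt\delta)\le C\exp(-c\delta)$. By the choice of $\hat k$ and $\hat\ell$, for every $\ell$,
\[
W(\hat\pi)\ge\hat W_{I_{\hat k}}(\hat\pi)-\frac{\log\hat\ell+S}{\sqrt N}
\ge\frac1K\sum_{k=1}^K\Bigl\{W(\hat\pi_{\ell,I_{-k}})+\frac{E_{k\ell}}{\sqrt N}\Bigr\}-\frac{\log\ell+S}{\sqrt N}.
\]
The training samples are identically distributed, so taking expectations gives \eqref{eq:oracle}. Substituting $E_{k\ell}\ge-\log\ell-S$ gives the second assertion.
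\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{The Lipschitz bound}

For $\beta\in\cB$, we have $|P\gamma_{\pi'}R_\beta-P\gamma_\pi R_\beta|\le\eta:=C\Pr\{\pi(X)\ne\pi'(X)\}$. If $0<\eta\le\eta_0$, Lemma \ref{lem:stable} with $\nu=\gamma_{\pi'}P$ gives \eqref{eq:lip}. If $\eta>\eta_0$, use $|W|\le B$. If $\eta=0$, the policies agree almost surely.

\subsection{One event for all policies}

We show that, for every $r\ge\sqrt{\VC(\Pi)/m}$,
\begin{equation}\label{eq:goal}
\Pr\Bigl(\sup_{\pi\in\Pi}|\hat W_I(\pi)-W(\pi)|>Cr\Bigr)\le5\exp(-mr^2).
\end{equation}
The choice $r=\sqrt{\VC(\Pi)/m}+\delta/(2C)$ then yields \eqref{eq:unif}. The claim is trivial if $mr^2<1$. For any constant $r_0>0$, it also holds for $r>r_0$ with $C\ge2B/r_0$, by boundedness. So assume
\[
V:=\max\{1,\VC(\Pi)\}\le mr^2,\qquad r\le r_0\le1.
\]
The constants below do not depend on $r_0$, which we decrease finitely many times.

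Let $\pi\in\Pi$, $\beta\in\cB$, and $\lambda\in\R^{p+1}$ with $|\lambda|\le1$. Let $e$ be admissible in \eqref{eq:losse}, and let $f=\pi f_1+(1-\pi)f_0$ with $f_0,f_1\in\cN^{p+1}$. Define
\[
\omega=\gamma_{\pi,e}\exp(\gamma_{\pi,e}\lambda^\top f),\qquad
\psi=\omega(R_\beta-f)+f,\qquad
\psi^*=\gamma_\pi(R_\beta-\mu_{\pi,\beta})+\mu_{\pi,\beta}.
\]
As these arguments vary, let $\cG_0$ consist of the coordinates of $\psi^*$. Let $\cG$ consist of all excess losses and all entries of
\[
\omega R_\beta,\qquad(\omega-1)f,\qquad\omega^2ff^\top,\qquad\psi-\psi^*.
\]
Each is a fixed Lipschitz function of boundedly many bounded arguments: $T$, $1/e_t^*$, $\pi$, $\lambda$, $R_\beta$, $\mu_t(\cdot;\beta)$ and members of $\cN$. No network occurs in $\cG_0$. By Lemma \ref{lem:size} and \eqref{eq:net}, $\cG_0$ has size $V$ and $\cG$ has size $V+v_m$. Since $r\ge m^{-1/2}$, for $m\ge4$,
\[
(V+v_m)\log(2/r)\le mr^2\log(2/r)+\sqrt m\le2mr.
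\]
Take $\theta$ from \eqref{eq:bern}. By Lemmas \ref{lem:dudley} and \ref{lem:offset}, with probability at least $1-5\exp(-mr^2)$,
\begin{align}
|(P_m-P)g|&\le Cr&&\text{for all }g\in\cG_0,\label{eq:E0}\\
|(P_m-P)g|&\le C\sqrt r&&\text{for all }g\in\cG,\label{eq:E1}\\
|(P_m-P)g|&\le\theta Pg^2+Cr&&\text{for all }g\in\cG.\label{eq:E2}
\end{align}

\subsection{The estimator on this event}

The rest of the argument is deterministic. Fix a sample satisfying \eqref{eq:E0}--\eqref{eq:E2} and any $\pi\in\Pi$. We suppress $\pi$, writing in particular $\mu_\beta$ for $\mu_{\pi,\beta}$.

\medskip\noindent\textbf{Step 1 (The networks).}
By \eqref{eq:bern} and \eqref{eq:E2}, every excess loss obeys $|P_mg-Pg|\le Pg/2+Cr$. In any of the problems \eqref{eq:losse} and \eqref{eq:lossmu} with $\beta\in\cB$, let $\hat g$ be the excess loss of the minimizer and $g^\circ$ that of the bounded approximant from \eqref{eq:net}. Since $Pg^\circ\le Cm^{-1/2}\le Cr$,
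\[
P\hat g\le2P_m\hat g+Cr\le2P_mg^\circ+Cr\le3Pg^\circ+Cr\le Cr.
\]
Hence \eqref{eq:bern} gives
\begin{equation}\label{eq:nuis}
\|\hat\gamma-\gamma\|_2\le C\sqrt r,\qquad\max_t\sup_{\beta\in\cB}\|\hat\mu_t(\cdot;\beta)-\mu_t(\cdot;\beta)\|_2\le C\sqrt r.
\end{equation}

\medskip\noindent\textbf{Step 2 (The initial estimate).}
Use \eqref{eq:E1} with $\lambda=0$, and then \eqref{eq:nuis}, to get $|P_m\hat\gamma R_\beta-P\gamma R_\beta|\le C\sqrt r$ for all $\beta\in\cB$. Lemma \ref{lem:stable} with $\nu=\hat\gamma P_m$ gives $|\tilde\beta-\beta^*|\le C\sqrt r\le c_0$. So $\tilde\beta\in\cB$, and $\hat\xi$ is one of the functions $f$ above. By \eqref{eq:nuis} and Assumption \ref{as:mu},
\begin{equation}\label{eq:xi}
\|\hat\xi-\mu_\beta\|_2\le C\sqrt r\quad\text{whenever }|\beta-\beta^*|\le\sqrt r.
\end{equation}

\medskip\noindent\textbf{Step 3 (The weights).}
Put $A=\hat\gamma\hat\xi$ and $G(\lambda)=P_m\{\exp(\lambda^\top A)-\lambda^\top\hat\xi\}$. Since $\E[\gamma\mid X]=1$, the bounds \eqref{eq:E1}, \eqref{eq:nuis} and \eqref{eq:xi} give
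\begin{gather*}
|\nabla G(0)|=|P_m(\hat\gamma-1)\hat\xi|\le|P(\hat\gamma-\gamma)\hat\xi|+C\sqrt r\le C\sqrt r,\\
|P_mAA^\top-P\gamma^2\xi\xi^\top|\le C\sqrt r.
\end{gather*}
As $\E[\gamma^2\mid X]\ge1$, the eigenvalues of $P_mAA^\top$ are at least $c_\xi/2$. The Hessian of $G$ is $P_m\exp(\lambda^\top A)AA^\top$ and $A$ is bounded, so
\[
G(\lambda)-G(0)\ge c|\lambda|^2-C\sqrt r\,|\lambda|\qquad(|\lambda|\le1).
\]
The right side is positive on the sphere of radius $2C\sqrt r/c\le1$. Thus $G$ has a stationary point $\hat\lambda$ inside that sphere. Stationarity says that $w_i^\circ=\exp(\hat\lambda^\top A(Z_i))$ is feasible in \eqref{eq:cal}. By strict convexity, the objective at any other feasible $w$ exceeds its value at $w^\circ$ by more than
\[
\sum_i(w_i-w_i^\circ)\log w_i^\circ=\hat\lambda^\top\sum_i(w_i-w_i^\circ)A(Z_i)=0.
\]
Therefore $\hat w=w^\circ$. On the sample, $\hat w\hat\gamma$ equals the tilted weight $\omega=\hat\gamma\exp(\hat\lambda^\top A)$, and
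\begin{equation}\label{eq:omega}
\|\omega-\gamma\|_2\le C|\hat\lambda|+\|\hat\gamma-\gamma\|_2\le C\sqrt r.
\end{equation}

\medskip\noindent\textbf{Step 4 (Welfare).}
Let $|\beta-\beta^*|\le\sqrt r\le c_0$, and form $\psi$ with this $\omega$ and with $f=\hat\xi$. The constraint in \eqref{eq:cal} says exactly that $P_m\omega R_\beta=P_m\psi$. Also,
\[
\psi-\psi^*=(\omega-\gamma)(R_\beta-\mu_\beta)+(1-\gamma)(\hat\xi-\mu_\beta)-(\omega-\gamma)(\hat\xi-\mu_\beta).
\]
The first term has $P$-mean zero, because $\omega-\gamma$ is a function of $(X,T)$ that vanishes unless $T=\pi(X)$. The second has $P$-mean zero because $\E[\gamma\mid X]=1$. By \eqref{eq:xi}, \eqref{eq:omega}, the Cauchy--Schwarz inequality and boundedness,
\[
|P(\psi-\psi^*)|\le Cr,\qquad P|\psi-\psi^*|^2\le Cr.
\]
So \eqref{eq:E2} gives $|P_m(\psi-\psi^*)|\le Cr$. Since $P\psi^*=P\gamma R_\beta$, adding \eqref{eq:E0} yields
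\[
|P_m\omega R_\beta-P\gamma R_\beta|\le Cr\quad\text{whenever }|\beta-\beta^*|\le\sqrt r.
\]
For small $r_0$, the number $\eta=Cr$ satisfies $\eta\le\eta_0$ and $\Lambda\eta\le\sqrt r$. Lemma \ref{lem:stable} with $\nu=\omega P_m$ now gives
\[
|\hat\beta(\pi)-\beta^*(\pi)|\le Cr,\qquad|\hat W_I(\pi)-W(\pi)|\le Cr.
\]
No constant depends on $\pi$. This proves \eqref{eq:goal} and Theorem \ref{thm:main}.\qed

\begin{proof}[Proof of Corollary \ref{cor:regret}]
Theorem \ref{thm:main} verifies Assumption \ref{as:point}, so Theorem \ref{thm:oracle} applies. The estimation error is at most $2\E\sup_{\Pi_\ell}|\hat W_I-W|$. Integrating \eqref{eq:unif} bounds this by $C\sqrt{\VC(\Pi_\ell)/m}+C/\sqrt m$, where $m=N(K-1)/K$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{.4ex}

\noindent\hspace*{-1.5em}Ai, C., Z. Wu and Z. Zhang (2026). Data-automated policy learning for nonlinear welfare. arXiv:2606.01659.

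Athey, S. and S. Wager (2021). Policy learning with observational data. \emph{Econometrica} 89, 133--161.

Bartlett, P. L., N. Harvey, C. Liaw and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research} 20(63), 1--17.

Chan, K. C. G. and S. C. P. Yam (2014). Oracle, multiple robust and multipurpose calibration in a missing response problem. \emph{Statistical Science} 29, 380--396.

Chernozhukov, V., W. Newey, R. Singh and V. Syrgkanis (2020). Adversarial estimation of Riesz representers. arXiv:2101.00009.

Deville, J.-C. and C.-E. S\"arndal (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association} 87, 376--382.

Ghosal, S., A. Sen and A. W. van der Vaart (2000). Testing monotonicity of regression. \emph{Annals of Statistics} 28, 1054--1082.

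Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Statistical Research Report, University of Oslo.

Kallus, N., X. Mao and M. Uehara (2024). Localized debiased machine learning: efficient inference on quantile treatment effects and beyond. \emph{Journal of Machine Learning Research} 25. arXiv:1912.12945.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.

Leung, C. H., Y. Huang, Y. Li and Q. Wu (2026). Policy learning under distribution shift with infinite-dimensional policy classes: an application to consumer credit allocation. arXiv:2612.14820.

Liang, T., A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Conference on Learning Theory}. arXiv:1502.06134.

Lu, J., Z. Shen, H. Yang and S. Zhang (2021). Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis} 53, 5465--5506.

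Mbakop, E. and M. Tabord-Meehan (2021). Model selection for treatment choice: penalized welfare maximization. \emph{Econometrica} 89, 825--848.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Zhao, Q. and D. Percival (2017). Entropy balancing is doubly robust. \emph{Journal of Causal Inference} 5. arXiv:1501.03571.

\endgroup
\end{document}
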